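# Sharp Altitude Thresholds for Proper Instances of En-Route Truck-Drone Delivery

Claude

*Autonomous unpublished manuscript*

## Abstract

In the en-route model, drones of range $R$ serve $n$ deliveries from a truck that drives along a line. The exchange property behind the exact algorithm for proper instances was recently refuted, which left their complexity unsettled. We determine how it depends on altitude, the distance from a delivery to the road.

For one drone, maximum coverage on proper instances takes $O(n^2)$ real-arithmetic operations if all altitudes are at least $\sqrt3R/4$. If the altitudes are equal, $\sqrt2R/4$ suffices. Both constants are sharp: with any smaller constant the problem is strongly NP-hard, when the drone speed is part of the input. For each speed, we also find the least common altitude that guarantees the exchange property. For each fixed $k\ge2$, deciding whether $k$ drones can serve all deliveries is NP-hard at every common altitude $\eta R$ with rational $0<\eta<1/2$, again with the speed in the input.

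**Keywords:** truck-drone delivery; NP-hardness; time-dependent scheduling

## 1 Introduction

When a truck passes a row of houses and a drone carries parcels to them, it seems natural to serve the houses in the order in which they are passed. Krizanc et al. [4] studied this rule in the *en-route* model, where the truck keeps a constant speed on a straight road. They proved that single-drone maximum coverage is strongly NP-hard in general. They also proposed an exact algorithm for *proper* instances, based on the claim that left-to-right order is optimal there.

Oommen and Luo [6] disproved that claim, using deliveries on a line parallel to the road. They gave an $O(n^2)$-time algorithm for *swap-monotone* instances, where the exchange property holds by definition, and asked for geometric classes with this property.

The counterexamples rule out one ordering, but another efficient algorithm might still exist. The reduction in [4] does not decide this, since it uses nested launch windows and deliveries with a common $x$-coordinate. We ask whether a row of houses is hard to serve, and whether the answer depends on its distance from the road. We consider two classes.

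- **Line instances:** the deliveries have a common altitude and distinct $x$-coordinates.
- **Proper instances with a setback:** the altitudes may vary but have a common lower bound.

Our contributions are as follows. First, we give geometric conditions for swap-monotonicity. For every drone speed $v>1$ we compute a value $y^*(v)<\sqrt2R/4$ such that all line instances of altitude $y$ are swap-monotone if and only if $y\ge y^*(v)$. We also show that proper instances are swap-monotone whenever all altitudes are at least $\sqrt3R/4$.

Second, we prove that the single-drone problem is strongly NP-hard below each of these two constants. As in the reduction of [4], the speed is part of the input. In particular, no polynomial-time algorithm solves all proper instances unless P = NP.

Finally, we show that line instances have no such threshold for a fleet. At every altitude $\eta R$ with rational $0<\eta<1/2$, deciding whether $k$ drones suffice is NP-hard for each fixed $k\ge2$, with the speed in the input. If $k$ is part of the input, the problem is strongly NP-hard at a fixed speed depending on $\eta$. The hardness proof in [6] uses unrestricted instances and does not treat fixed $k\ge2$.

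These problems belong to time-dependent scheduling. Related hardness results are due to Kawase et al. [3], for composing piecewise linear functions, and to Sedding [7], for V-shaped processing times with job-specific base lengths. In a line instance, by contrast, all jobs are translates of a single job, including their windows.

Our single-drone reduction takes its layout of items, separators and trailing deliveries from [4]. It also uses a classical device of Lenstra et al. [5]: jobs that tie under Smith's ratio rule [8] can encode a partition problem. The new step is to realize such a tie in the second-order term of the flight times.

## 2 Model and Preliminaries

At time $t\ge0$ the truck is at $(t,0)$. Drones start on the truck, have speed $v>1$, and may fly a distance of at most $R$ per flight. A flight goes straight to one delivery and straight back to the moving truck. Recharging takes no time. *Maximum coverage* asks for the largest number of deliveries that can be served. The *minimum fleet size* $k^*$ is the least number of drones that can serve all of them.

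As in [4, 6], our running times count arithmetic operations, comparisons and square roots at unit cost. Our reductions are ordinary polynomial-time reductions with rational output.

**Windows and proper instances.** Put $m_v=\frac{R}{2v}\sqrt{v^2-1}$. For a delivery $d=(x,y)$ with $0<y\le m_v$, let
$$
w(d)=\frac R2\sqrt{1-\frac{y^2}{m_v^2}},\qquad
\operatorname{es}(d)=x-\frac R{2v}-w(d),\qquad
\operatorname{ls}(d)=x-\frac R{2v}+w(d).
$$
A launch at time $s\ge0$ is feasible exactly when $s$ lies in the *window* $[\operatorname{es}(d),\operatorname{ls}(d)]$ [4]. The latest return is $\operatorname{lr}(d)=\operatorname{ls}(d)+R/v$.

An instance is *proper* [4, Def. 2] if no window contains another, and no delivery lies in the triangle with vertices $(\operatorname{es}(d),0)$, $d$, $(\operatorname{lr}(d),0)$ of another delivery $d$. In a proper instance the $x$-coordinates are distinct, and both window endpoints increase with $x$. Every line instance is proper.

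An instance is *swap-monotone* [6] if the following holds whenever $x_1<x_2$. A drone that is free at some time $t\ge0$ and can serve $d_2$ and then $d_1$ can instead serve $d_1$ and then $d_2$, finishing no later. On swap-monotone instances with distinct $x$-coordinates, single-drone maximum coverage is solvable in $O(n^2)$ time [6, Thm. 3].

**Angles.** For $d=(x,y)$ define the distance and the hyperbolic *angle*
$$
\rho_d(t)=\sqrt{(t-x)^2+y^2},\qquad \alpha_d(t)=\operatorname{arsinh}\frac{t-x}{y}.
$$
Let $\lambda=\ln\frac{v+1}{v-1}$, so that $\tanh(\lambda/2)=1/v$. Let $A(y)=\operatorname{arcosh}(m_v/y)+\lambda/2$. Every flight advances the angle of its delivery by the same amount.

**Lemma 1 (One flight).** *Ignoring the range, a flight to $d$ launched at $s$ returns at the time $r$ with $\alpha_d(r)=\alpha_d(s)+\lambda$. In particular, $r$ is strictly increasing in $s$. Moreover,*
$$
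r-s=\frac{2\,(v\rho_d(s)+s-x)}{v^2-1}=\frac{2\,(v\rho_d(r)-r+x)}{v^2-1}\ \ge\ \frac{2y}{\sqrt{v^2-1}}. \tag{1}
$$
*The flight is within range if and only if $[\alpha_d(s),\alpha_d(r)]\subseteq[-A(y),A(y)]$, or equivalently $[s,r]\subseteq[\operatorname{es}(d),\operatorname{lr}(d)]$.*

*Proof.* Write $a=\alpha_d(s)$ and $b=\alpha_d(r)$. The drone meets the truck when
$$y(\cosh a+\cosh b)=vy(\sinh b-\sinh a).$$
This says $\tanh\frac{b-a}2=1/v$, so $b=a+\lambda$. The two identities in (1) follow from the addition formula for $\sinh$, with $\cosh\lambda-1=2/(v^2-1)$ and $\sinh\lambda=2v/(v^2-1)$.

The flight has length $2y\cosh\frac{a+b}2\cosh\frac\lambda2$, where $\cosh\frac\lambda2=v/\sqrt{v^2-1}$. This gives the lower bound in (1). It also shows that the length is at most $R$ exactly when $y\cosh\frac{a+b}2\le m_v$, which is the stated condition on the angles. Finally, $y\sinh A(y)=w(d)+R/(2v)$. ∎

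For deliveries $d,d'$ with $x$-coordinates $x,x'$, and times $s<r$, put
$$
\Phi(d,d')=v\bigl(\rho_d(s)+\rho_{d'}(r)\bigr)+x'-x-\tfrac12(v^2+1)(r-s).
$$
An *inversion on $[s,r]$* consists of two feasible flights, to deliveries with $x_1<x_2$. The drone launches for $d_2$ at $s$, serves $d_1$ immediately afterwards, and finishes at $r$.

**Lemma 2 (Two flights).** *In a proper instance, every inversion satisfies $\Phi(d_2,d_1)=0$ and $[s,r]\subseteq[\operatorname{es}(d_i),\operatorname{lr}(d_i)]$ for $i=1,2$. The instance is swap-monotone if and only if every inversion satisfies $\Phi(d_1,d_2)\le0$.*

*Proof.* Ignore the range at first. Let the flight to $d$ launched at $s$ return at $t$, and let the flight to $d'$ returning at $r$ be launched at $t'$. By (1), $t-t'=2\Phi(d,d')/(v^2-1)$. Hence the order $(d,d')$ fits in $[s,r]$ exactly when $\Phi(d,d')\le0$, and an inversion has $\Phi(d_2,d_1)=0$.

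For an inversion, $\operatorname{es}(d_1)<\operatorname{es}(d_2)\le s$ and $r\le\operatorname{lr}(d_1)<\operatorname{lr}(d_2)$. So any flight to either delivery inside $[s,r]$ is within range. The first chain also shows that waiting between $d_2$ and $d_1$ is never needed. It therefore suffices to test swap-monotonicity on inversions. ∎

## 3 Problem I: Maximum Coverage with One Drone

### 3.1 Swap-monotonicity above the thresholds

For line instances, we obtain an exact criterion at every speed.

**Theorem 1 (Line instances).** *Fix $v>1$, $R>0$ and $0<y\le m_v$. All line instances of altitude $y$ are swap-monotone if and only if*
$$
y\ \ge\ y^*(v):=\frac{v^2-1}{\sqrt2\,v^2+\sqrt{v^2+1}}\;m_v .
$$

*Proof.* Scale space and time so that $y=1$, and write $A=A(1)$. Define $\chi>0$ by $\cosh^2\chi=1+\cosh\lambda$. Then
$$\cosh(\chi+\lambda/2)=\frac{\sqrt2v^2+\sqrt{v^2+1}}{v^2-1},$$
so the condition of the theorem is $A\le\chi+\lambda$.

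We have $\cosh(u-\lambda)\cosh(u+\lambda)=\cosh^2u+\sinh^2\lambda$ and $1/v=\sinh\lambda/(1+\cosh\lambda)$. Clearing denominators shows that each of the following inequalities is equivalent to $|u|\le\chi$:
$$
\operatorname{sech}(u-\lambda)+\operatorname{sech}(u+\lambda)\le2\operatorname{sech}u, \tag{2}
$$
$$
\tanh(u+\lambda)-\tanh(u-\lambda)\ge 2/v. \tag{3}
$$

Consider an inversion on $[s,r]$. Let $\mu_t$ be the mean of the two angles at time $t$. Since $\sinh\alpha_{d_1}-\sinh\alpha_{d_2}=x_2-x_1$, the angles of $d_1$ and $d_2$ are $\mu_t+\Delta(\mu_t)$ and $\mu_t-\Delta(\mu_t)$, where
$$
\Delta(\mu)=\operatorname{arsinh}\Bigl(\frac{x_2-x_1}{2}\operatorname{sech}\mu\Bigr).
$$
The function $\Delta$ is even and strictly decreasing on $[0,\infty)$. Both functions $\mu\pm\Delta(\mu)$ are strictly increasing, because both angles increase with time. Also,
$$\rho_{d_1}(t)-\rho_{d_2}(t)=2\sinh\mu_t\sinh\Delta(\mu_t)=(x_2-x_1)\tanh\mu_t.$$
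Subtracting $\Phi(d_2,d_1)=0$ from $\Phi(d_1,d_2)$ therefore gives
$$
\Phi(d_1,d_2)=(x_2-x_1)\bigl(2-v(\tanh\mu_r-\tanh\mu_s)\bigr). \tag{4}
$$

*Sufficiency.* Let $A\le\chi+\lambda$. Lemmas 1 and 2 give $[\mu_s,\mu_r]\subseteq[-\chi-\lambda,\chi+\lambda]$. We claim that $\mu_r-\mu_s>2\lambda$.

Otherwise $[\mu_s,\mu_r]\subseteq[u-\lambda,u+\lambda]$ for some $|u|\le\chi$. Let $\mu$ be the mean angle at the moment between the two flights. By Lemma 1 and the monotonicity of $\mu\pm\Delta(\mu)$,
$$
\mu-\Delta(\mu)\ge u-\Delta(u-\lambda),\qquad
\mu+\Delta(\mu)\le u+\Delta(u+\lambda). \tag{5}
$$
Negating $u$ and $\mu$ interchanges these inequalities, so assume $u\ge0$. The first gives $\mu-\Delta(\mu)\ge-\Delta(0)$, hence $\mu\ge0$. The second gives $\mu+\Delta(\mu)<u+\Delta(u)$, hence $\mu<u$. Thus $\Delta(\mu)>\Delta(u)$. However, (5), (2) and the concavity of $\operatorname{arsinh}$ on $[0,\infty)$ give
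$$
2\Delta(\mu)\le\Delta(u-\lambda)+\Delta(u+\lambda)\le2\Delta(u).
$$
This contradiction proves the claim.

Consequently $[\mu_s,\mu_r]$ contains an interval $[u-\lambda,u+\lambda]$, necessarily with $|u|\le\chi$. By (3) and (4), $\Phi(d_1,d_2)\le0$.

*Necessity.* Let $A>\chi+\lambda$, and choose $u\in(\chi,A-\lambda)$. Put $x_1=-\sinh(u-\lambda)$, and serve $d_2$ and then $d_1$ from $s=0$. As $x_2\downarrow x_1$, the launch and return angles tend to $u-\lambda$, $u$ and $u+\lambda$, which all lie in $(-A,A)$. For small $x_2-x_1>0$ we therefore have an inversion. Since (3) fails at $u$, equation (4) gives $\Phi(d_1,d_2)>0$. ∎

*Remark.* The counterexamples in [6] have $R=0.4$, $v=1.6$ and altitude $0.02$. For these parameters, $y^*(v)\approx0.0442$.

When altitudes vary, we compare two deliveries by moving one to the other so that the window endpoints change linearly.

**Theorem 2 (Proper instances).** *For every $v>1$, a proper instance whose altitudes are all at least $\frac{\sqrt3}{2}m_v$ is swap-monotone.*

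*Proof.* Scale so that $R=2$. Altitude and window half-width are then related by
$$
y^2=(1-v^{-2})(1-w^2), \tag{6}
$$
and the hypothesis says $w\le1/2$.

Consider an inversion on $[s,r]$. Put $L=(r-s)/2$, $z_i=(r+s)/2-x_i$, $w_i=w(d_i)$ and $\zeta=z_1-z_2>0$. Properness gives $|w_1-w_2|<\zeta$. Lemma 2 gives $|z_i|+L\le w_i+1/v$. By (1), each flight lasts at least $\sqrt3/v$, so $L\ge\sqrt3/v$. Hence
$$
|z_i|\le w_i,\qquad v\ge2(\sqrt3-1)>\sqrt2,\qquad X:=L^2-\frac3{4v^2}\ge\frac9{4v^2}. \tag{7}
$$

For a point with offset $z=(r+s)/2-x$ and altitude $y$, let $\bar\rho=(\rho(s)+\rho(r))/2$ and $q=\bar\rho^{\,2}$. Note that $\bar\rho\ge|z|$. From $\rho(r)^2-\rho(s)^2=4Lz$ we get
$$
\rho(s)=\bar\rho-\frac{Lz}{\bar\rho},\qquad
\rho(r)=\bar\rho+\frac{Lz}{\bar\rho},\qquad
q+\frac{L^2z^2}{q}=z^2+y^2+L^2. \tag{8}
$$
Let $\Sigma=\bar\rho_1+\bar\rho_2$ and $\kappa=z_1/\bar\rho_1-z_2/\bar\rho_2\in[-2,2]$. The equation $\Phi(d_2,d_1)=0$ reads $L(v^2+1-v\kappa)=v\Sigma-\zeta$. Therefore
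$$
\Phi(d_1,d_2)=2(\zeta-Lv\kappa)=\frac{2\bigl((v^2+1)\zeta-v^2\Sigma\kappa\bigr)}{v^2+1-v\kappa}.
$$
The denominator is positive, and $\Sigma\kappa-\zeta=\bar\rho_1\bar\rho_2(z_1/q_1-z_2/q_2)$. It remains to prove
$$
\bar\rho_1\bar\rho_2\Bigl(\frac{z_1}{q_1}-\frac{z_2}{q_2}\Bigr)\ge\frac{\zeta}{v^2}. \tag{9}
$$

Move $(z,w)$ linearly from $(z_2,w_2)$ to $(z_1,w_1)$, with $y$ given by (6). Primes denote derivatives in $z$ along this path. We have $|z|\le w\le1/2$ and $|w'|<1$, so $|(y^2)'|\le1-v^{-2}$. The triangle inequality, (6) and (8) give
$$
\tfrac34+X\le y^2+L^2\le q\le w^2+y^2+L^2\le1+X.
$$
Differentiating the last identity in (8), and using it again to simplify, yields
$$
\Bigl(\frac zq\Bigr)'=\frac{y^2+L^2-z^2-z\,(y^2)'}{q^2-L^2z^2}.
$$
The numerator is at least $\frac34+X-\frac14-\frac12(1-v^{-2})=X+\frac1{2v^2}$. The denominator equals $q\rho(s)\rho(r)>0$ and is at most $(1+X)^2\le(\frac34+X)(\frac43+X)$.

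Since $\bar\rho_1\bar\rho_2\ge\frac34+X$, integration shows that the left side of (9) is at least
$$\zeta\cdot\frac{X+1/(2v^2)}{4/3+X}.$$
This is at least $\zeta/v^2$ exactly when $(v^2-1)X\ge5/6$. By (7), $(v^2-1)X\ge9/8$. ∎

Since $m_v<R/2$ and $y^*(v)<m_v/\sqrt2$, the dynamic program of [6] gives the following.

**Corollary 1.** *At every speed, single-drone maximum coverage is solvable in $O(n^2)$ time on line instances of altitude at least $\sqrt2R/4$, and on proper instances with all altitudes at least $\sqrt3R/4$.*

### 3.2 Strong NP-hardness below the thresholds

We next show that neither constant in Corollary 1 can be lowered.

**Theorem 3 (Single-drone hardness).** *Fix a rational $\eta>0$, and let the speed be part of the input. Deciding whether one drone can serve all deliveries is strongly NP-hard*

*(a) on line instances of altitude $\eta R$, if $\eta<\sqrt2/4$;*

*(b) on proper instances with all altitudes at least $\eta R$, if $\eta<\sqrt3/4$.*

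The motivation is as follows. For a fast drone, a flight launched at a small time $t$ lasts about $\frac2v(\rho_d(0)+\rho_d'(0)t)$. The effect of the order is thus a weighted sum of start times, with lengths $\rho_d(0)$ and weights $\rho_d'(0)$. The ratio of weight to length is constant on each circle through the origin centered on the road. We place *items* on a tangent to such a circle, so that their mutual order is negligible. *Separators* have a smaller ratio and are best served as late as possible. *Fillers* impose a deadline that forces every separator to start almost exactly at the end of its window.

**Constants.** Set $R=2$. We choose rationals $h,z,h_1\in(0,1)$ depending only on $\eta$, and put
$$
w_0=\sqrt{1-h^2},\qquad w_1=\sqrt{1-h_1^2},\qquad \rho_0=\sqrt{z^2+h^2},
$$
$$
\tau=\frac z{\rho_0^2},\qquad \theta=\frac{h^2-z^2}{2zh},\qquad g=\tau-w_1 .
$$
In both cases the choice ensures $z<w_0$ and $g>0$.

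For (a), take $h=z=h_1=2\eta<1/\sqrt2$. Then $\theta=0$ and $z<w_0$. Also $g=\frac1{2h}-w_0>0$, because $2hw_0<h^2+w_0^2=1$.

For (b), take $\max\{2\eta,1/\sqrt2\}<h<\sqrt3/2$ and $z=1/2$. Then $z<w_0<h$ and $\theta>0$. With $\xi=w_0+z>1$, we have $\rho_0^2=1+\xi-\xi^2$ and
$$1-\xi\rho_0^2=(\xi-1)^2(\xi+1)>0.$$
Thus $\xi/2<\tau$, and we can choose $h_1$ so that
$$
\tfrac12(w_0+z)<w_1<\min\{\tau,w_0\}. \tag{10}
$$

**Construction.** We reduce from 3-Partition, which is strongly NP-hard [2]. Given positive integers $a_1,\dots,a_{3m}$ with sum $mB$, it asks for a partition into triples of sum $B$. Let $K$ be the larger of $mB$ and a sufficiently large integer constant. Asymptotic notation refers to $K\to\infty$, with constants depending only on $\eta$. Put
$$
v=K^{13},\qquad \varepsilon=\frac{2v}{v^2-1},\qquad \delta=K^{-7},\qquad \gamma=K^{-9}.
$$
By (1), a flight to $d$ launched at $t$ lasts
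$$f_d(t)=\varepsilon\bigl(\rho_d(t)+(t-x)/v\bigr).$$

The *core* consists of the following $4m$ deliveries, each with a *nominal length* $p_d$.

- *Item* $i$ is at $(-z-u_i,\ h+\theta u_i)$, where $u_i=\delta a_i+iv^{-5}$. Its nominal length is $\rho_0\bigl(1+\frac{\delta a_i}{2z}\bigr)$.
- *Separator* $j\in\{1,\dots,m\}$ has altitude $h_1$ and nominal length $1$. Its $x$-coordinate is a multiple of $v^{-5}$, chosen so that its latest launch is $\varepsilon(E_j+\gamma)+O(v^{-5})$, where
$$E_j=j\rho_0\Bigl(3+\frac{\delta B}{2z}\Bigr)+j-1.$$

With sums over core deliveries and over unordered pairs of distinct core deliveries, define
$$
T=\sum_d f_d(0)+\varepsilon^2\Bigl(\tau\sum_{\{d,d'\}}p_dp_{d'}-g\sum_{j=1}^mE_j+g\gamma\Bigr)=O(K^{-12}).
$$
Let $A=A(h)$. Since $\lambda=\Theta(1/v)$, we can choose an integer $M=\Theta(v)$ such that
$$
c:=T+h\sinh(M\lambda-A)=w_0-z/2+o(1).
$$
Add $M$ *fillers* at altitude $h$, whose $x$-coordinates are distinct multiples of $v^{-5}$ within $O(v^{-4})$ of $c$.

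The number of deliveries and all numerators and denominators are $K^{O(1)}$. The real numbers used to select them are needed only to $O(\log K)$ bits. The construction therefore takes time polynomial in $K$.

**Lemma 3 (Validity).** *The instance belongs to the class in Theorem 3, and every window contains $0$.*

*Proof.* Up to $o(1)$, the windows of the separators, items and fillers are, respectively,
$$
[-2w_1,\ 0],\qquad[-w_0-z,\ w_0-z],\qquad[-z/2,\ 2w_0-z/2].
$$
The latest launch of each separator is positive by construction, so every window contains $0$. In case (a), all altitudes equal $\eta R$ and all $x$-coordinates are distinct.

In case (b), all altitudes are at least $h>\eta R$. By (10), windows of different types are not nested. Separators have equal altitudes and distinct positions, so their windows are not nested, and the same holds for fillers. Along the line of items,
$$|dw/dx|=h\theta/w_0+o(1)<1,$$
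since $h\theta=h^2-\frac14<\frac12<w_0$. Hence no window contains another.

Every delivery has $w(d)+1/v<h\le y$. By (6), two deliveries $d=(x,y)$ and $d'=(x',y')$ therefore satisfy
$$|y-y'|\le|w(d)-w(d')|<|x-x'|.$$
If $d'$ lay in the triangle of $d$, we would have $|x-x'|\le(y-y')(w(d)+1/v)/y\le|y-y'|$. So the instance is proper. ∎

All windows are open at time $0$, and return times increase with launch times. We may thus assume that the drone never waits.

**Lemma 4 (Filler deadline).** *If all deliveries can be served, then they can be served with the core first. There is a constant $C_0$ such that, starting at a time $t\in[0,1]$, all fillers can be served if $t\le T-C_0v^{-3}$, and cannot all be served if $t\ge T+C_0v^{-3}$.*

*Proof.* Suppose that a filler $F$ immediately precedes a core delivery $d$, and that the pair ends at $r$. Then $r\le\operatorname{lr}(d)\le w_0-z+o(1)$.

On $[0,r]$, the function $f_d$ is increasing, since $d$ has a negative $x$-coordinate. The function $f_F$ is decreasing there, since $F$ is at least $z/2-o(1)$ ahead of the truck and $v$ is large. Swapping the pair launches $d$ earlier, and launches $F$ later but before $r<\operatorname{ls}(F)$. Both flights remain feasible and become shorter. Repeated swaps move the core to the front.

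Let $\beta(t)=\operatorname{arsinh}((t-c)/h)$, so that $\beta(T)=A-M\lambda$. The angle of each filler differs from $\beta$ by $O(v^{-4})$ at all times. By Lemma 1, if the fillers are flown in any order from time $t$, the $j$-th has return angle
$$
A-(M-j)\lambda+\beta(t)-\beta(T)+O(v^{-3}).
$$
The flights are feasible exactly when all these angles are at most $A$. The claim follows because $\beta'=\Theta(1)$ on $[-1,1]$. ∎

**Lemma 5 (Core completion time).** *Fly the core in any order from time $0$, without waiting and ignoring the range. Let $S(d)$ be the total nominal length of the deliveries before $d$, and write $S_j$ for its value at separator $j$. Then $d$ is launched at time*
$$
t_d=\varepsilon\bigl(S(d)+O(K^{-11})\bigr),
$$
*and the last flight returns at time*
$$
T+\varepsilon^2g\Bigl(\sum_{j=1}^m(E_j-S_j)-\gamma+O(K^{-10})\Bigr).
$$

*Proof.* For item $i$ we have $u_i=O(K^{-6})$ and $z+h\theta=\rho_0^2/(2z)$. Hence
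$$
\rho_d(0)=\rho_0\Bigl(1+\frac{u_i}{2z}\Bigr)+O(u_i^2),\qquad
\rho_d'(0)=\frac{z+u_i}{\rho_d(0)}=\frac z{\rho_0}\Bigl(1+\frac{u_i}{2z}\Bigr)+O(u_i^2).
$$
A separator is at $(-w_1+O(K^{-12}),h_1)$. Let $\mathbf 1_d$ be $1$ for separators and $0$ for items. In both cases,
$$
\rho_d(0)=p_d+O(K^{-12}),\qquad \rho_d'(0)=\tau p_d-g\mathbf 1_d+O(K^{-12}).
$$

There are $O(K)$ core flights, and each one launched in $[0,1]$ lasts $O(\varepsilon)$. By induction, all launch times are $O(K^{-12})$. Since $|\rho_d'|\le1$ and $0\le\rho_d''\le1/h$, at such times
$$
f_d(t)=\varepsilon\bigl(p_d+O(K^{-12})\bigr),\qquad
f_d'(t)=\varepsilon\bigl(\tau p_d-g\mathbf 1_d+O(K^{-12})\bigr).
$$
Summing the first estimate gives the formula for $t_d$. The second estimate, with $S(d)=O(K)$, then gives
$$
f_d(t_d)=f_d(0)+\varepsilon^2\bigl((\tau p_d-g\mathbf 1_d)S(d)+O(K^{-11})\bigr).
$$
Sum over the core. In every order, $\sum_dp_dS(d)=\sum_{\{d,d'\}}p_dp_{d'}$. The definition of $T$ now gives the result. ∎

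*Proof of Theorem 3.* Suppose that the required triples exist. Serve the first triple, separator $1$, the second triple, separator $2$, and so on. Then $S_j=E_j$ for all $j$. By Lemma 5, every separator meets its latest launch, because $K^{-11}=o(\gamma)$. Items are launched at time $o(1)$, so they are also feasible. The core ends at $T-\Theta(K^{-35})$, whereas $v^{-3}=K^{-39}$. By Lemma 4, all fillers can be served afterwards.

Conversely, suppose that all deliveries can be served. By Lemma 4, we may assume that the core comes first and ends by $T+C_0v^{-3}$. Applying Lemma 5 to the separator windows and to this deadline gives
$$
E_j-S_j\ge-2\gamma\quad\text{for all }j,\qquad \sum_{j=1}^m(E_j-S_j)\le2\gamma.
$$
Hence $|E_j-S_j|\le2m\gamma=O(K^{-8})$. In particular, the separators appear in index order.

Let $I_j$ be the set of items between separators $j-1$ and $j$, with $I_1$ the set before separator $1$. Comparing consecutive values of $S_j$ and $E_j$ gives
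$$
|I_j|+\frac{\delta}{2z}\sum_{i\in I_j}a_i=3+\frac{\delta B}{2z}+O(K^{-8}).
$$
Both terms containing $\delta$ are $O(K^{-6})$, so $|I_j|=3$. Then $\sum_{i\in I_j}a_i=B+O(1/K)$, and integrality makes this sum equal to $B$. The sets $I_1,\dots,I_m$ form the required partition. ∎

**Tightness Discussion.** The reduction uses an unbounded speed. If both $v$ and $\eta$ are fixed, the problem is polynomial on all instances with altitudes at least $\eta R$. Indeed, each flight then lasts at least $2\eta R/v$, and each window is shorter than $R$. So the window of a delivery has closed $N=\lceil v/(2\eta)\rceil$ flights after its launch. A dynamic program that stores the earliest completion time for each schedule length and each list of the last $N$ deliveries is therefore exact. It takes $n^{O(N)}$ time.

## 4 Problem II: Minimum Fleet Size

Theorem 3 shows that deciding $k^*\le1$ is strongly NP-hard below the thresholds. Above them, swap-monotonicity fixes the order on each drone, but it does not determine the assignment of deliveries to drones. We show that this assignment is hard by itself.

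**Theorem 4 (Fleet hardness).** *Fix a rational $\eta\in(0,1/2)$. On line instances of altitude $\eta R$, deciding whether $k^*\le k$ is*

*(a) NP-hard for each fixed $k\ge2$, if the speed is part of the input;*

*(b) strongly NP-hard for a fixed speed depending only on $\eta$, if $k$ is part of the input.*

*Proof.* We use a matrix balancing problem of the kind studied in [1]. The input is an $M\times k$ matrix of integers in $[0,B]$ with total $kB$, where $M\ge3$. The question is whether the entries within each row can be permuted so that every column sums to $B$.

For $M=3$ this is Numerical 3-Dimensional Matching, which is strongly NP-hard [2]. For fixed $k\ge2$ it is NP-hard by reduction from Partition [2]. Given numbers $a_i\le B$ with sum $2B$, use the rows $(a_i,0,\dots,0)$ and one further row $(0,0,B,\dots,B)$.

**Position weights.** Set $R=2$ and $h=2\eta$. At the point $\operatorname{arcosh}(1/h)$, the first two derivatives of $\operatorname{sech}$ are $-h\sqrt{1-h^2}$ and $h(1-2h^2)$. Both are nonzero, since $h$ is rational. Fix a compact interval $J\subset(0,\infty)$, with this point in its interior, on which neither derivative vanishes.

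Let $v=CM$ for a sufficiently large integer constant $C$, and let $A=A(h)$. Then
$$\alpha_j:=A-(M-j)\lambda\in J\qquad(0\le j\le M).$$
Define
$$
\omega_j=\operatorname{sech}\alpha_j-\operatorname{sech}\alpha_{j-1}\quad(1\le j<M),\qquad
\omega_M=-\operatorname{sech}\alpha_{M-1}.
$$
The numbers $\omega_1,\dots,\omega_{M-1}$ have magnitude $\Theta(1/v)$ and are strictly monotone, with gaps $\Omega(v^{-2})$. The number $\omega_M$ has magnitude $\Theta(1)$.

Let $K$ be the larger of $k+B+v^3$ and a sufficiently large integer constant. Then $|\omega_j|\ge1/K$ for all $j$, and $|\omega_i-\omega_j|\ge1/K$ for $i\ne j$. Since $\sum_j\omega_j=-\operatorname{sech}\alpha_0$, we also have
$$\kappa:=\frac{\sum_j\omega_j^2}{\sum_j\omega_j}=O(1).$$

**Construction.** Put $\sigma=K^{-7}$ and $\delta=K^{-10}$. For an entry $a$ in row $i$, let
$$
U=\kappa-\omega_i+\frac{\sigma}{\omega_i}\Bigl(a-\frac{B+1/2}{M}\Bigr)=\kappa-\omega_i+O(K^{-5}).
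$$
Place a delivery at altitude $h$ with $x=h(u-\sinh\alpha_0)$, where $u=\delta U+O(\delta^2)$. There are $kM\le K^2$ deliveries, so the error term lets us choose their $x$-coordinates as distinct multiples of $K^{-22}$.

Only $O(\log K)$ bits of precision are needed, so the construction takes polynomial time. For $M=3$, the speed is constant and all numerators and denominators are polynomial in $k+B$.

**Feasibility for one drone.** Let $\beta(t)=\operatorname{arsinh}(t/h+\sinh\alpha_0)$. A delivery with offset $u$ has angle
$$\beta(t)-u\operatorname{sech}\beta(t)+O(\delta^2).$$
At time $0$ this is $\alpha_0+O(\delta)$, so every window contains $0$. We may therefore assume that no drone waits.

By Lemma 1, for $j\le M+1$, both $\beta$ and the angle of the delivery equal $\alpha_0+j\lambda+O(j\delta)$ at a drone's $j$-th return. Since $M\delta=o(\lambda)$, the first $M-1$ flights are always feasible and an $(M+1)$-st flight never is. Full coverage thus requires exactly $M$ deliveries on each drone.

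If the $j$-th delivery of a drone has offset $u_j$, its flight increases $\beta$ by
$$
\lambda+u_j(\operatorname{sech}\alpha_j-\operatorname{sech}\alpha_{j-1})+O(M\delta^2).
$$
Summing over $j$, the return angle of the last delivery is
$$
A+\sum_{j=1}^M\omega_ju_j+O(M^2\delta^2)=A+\delta\bigl(\Lambda+O(K^{-8})\bigr),
\qquad \Lambda:=\sum_{j=1}^M\omega_jU_j .
$$
The schedule is therefore feasible if its *load* $\Lambda$ is at most $-\sigma/2$, and infeasible if $\Lambda\ge\sigma/2$.

**Correctness.** Suppose that, for each $j$, the $j$-th delivery of a drone represents an entry $a_j$ of row $j$. The choice of $\kappa$ gives
$$
\Lambda=\sigma\Bigl(\sum_{j=1}^Ma_j-B-\tfrac12\Bigr). \tag{11}
$$
A balanced matrix thus yields full coverage, with one column per drone.

Conversely, suppose that $k$ drones serve all deliveries. Let $i(d)$ be the row of delivery $d$, and let $j(d)$ be its position on its drone. Each row and each position occurs exactly $k$ times. The sum of the $k$ loads is therefore
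$$
k\sum_j\omega_j^2-\sum_d\omega_{j(d)}\omega_{i(d)}+O(K^{-3})
=\frac12\sum_d\bigl(\omega_{j(d)}-\omega_{i(d)}\bigr)^2+O(K^{-3}).
$$
This sum is less than $k\sigma/2\le K^{-6}$, while every nonzero square is at least $K^{-2}$. Hence $j(d)=i(d)$ for all $d$.

By (11), the entries on each drone sum to at most $B$. Their total is $kB$, so each sum equals $B$ and the matrix can be balanced. ∎

Taking $\eta>\sqrt2/4$ and applying Theorem 1 gives the following.

**Corollary 2.** *For each fixed $k\ge2$, with the speed in the input, maximum coverage with $k$ drones is NP-hard on swap-monotone instances with distinct $x$-coordinates.*

## 5 Conclusion and Open Problems

For one drone whose speed is part of the input, the boundary between quadratic time and strong NP-hardness lies at altitude $\sqrt2R/4$ for line instances. For proper instances it lies at setback $\sqrt3R/4$. With two or more drones, line instances are NP-hard at every rational altitude ratio in $(0,1/2)$, including the ratios that guarantee swap-monotonicity.

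Two questions about bounded speed are not settled here. The first is the complexity of single-drone line instances when the speed is fixed and the altitude may be arbitrarily small. The second is whether Theorem 4(a) holds at a fixed speed.
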